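# A universal stability transition for low-rank tomography with erased marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

In a system of dimension $d$ containing $N$ qudits of dimension $q$, erase the Weyl coefficients that encode the marginals on an arbitrary family of sets of qudits. Let $k$ be the largest size of these sets, and let $\delta$ be the least value of $|S\setminus T|$ for two different sets of that size, with $\delta=\infty$ if there is only one. We show that the remaining coefficients distinguish states of rank at most $r$ from one another exactly when $r<r_c=dq^{-k}(1-q^{-\delta})$. Unless $(q,\delta)=(2,\infty)$, the inverse Frobenius constant then lies between $\varepsilon^{-1/2}$ and $(1+\kappa\varepsilon^\theta)\varepsilon^{-1/2}$, where $\varepsilon=1-r/r_c$. The positive constants $\kappa,\theta$ are not explicit, but depend only on $q$ and $k$. Thus both the exponent and the leading factor of the divergence are universal, uniformly in $N$ and in the family. The proof shows that invisible operators of least rank have flat spectrum, and that a $k$-local operator close to relative rank $\alpha<q^{1-k}$ is close to one acting on boundedly many sites. Against competitors of unrestricted rank the threshold is unchanged for $k=1$, but for qubits it can be smaller by a factor exponential in $k$.

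## 1 Question, conventions and antecedents

A measurement that separates low-rank states becomes ill-conditioned as the rank approaches the value where separation fails. For four missing Weyl coefficients in dimension $9n$, Eriksson [1] found the threshold $2n$ and an inverse constant asymptotic to $(1-r/2n)^{-1/2}$, with leading factor exactly one. After a unitary change of basis, those four matrices are one-body observables of two qutrits. We ask whether this law belongs to that example or to the loss of few-body information in general.

Work on $(\mathbb C^q)^{\otimes N}\otimes\mathbb C^n$, with $q\ge2$, $n\ge1$ and $d=q^Nn$. The support of a Weyl matrix

$$X_q^{a_1}Z_q^{b_1}\otimes\cdots\otimes X_q^{a_N}Z_q^{b_N}\otimes I_n$$

is the set of sites $i$ with $(a_i,b_i)\ne(0,0)$. Let $\Delta$ be a family of sets of sites, closed under taking subsets. We erase the coefficients of all these matrices whose support is a nonempty member of $\Delta$. The erased numbers carry exactly the information in the reduced states on the members of $\Delta$.

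Let $\mathcal K$ be the real space of Hermitian matrices in the erased span; they are traceless. Let $P$ be the orthogonal projection onto that span, and $Q=I-P$. With $\mathcal D_r$ the set of density matrices of rank at most $r$, define

$$C_\Delta(r)=\sup_{\rho\ne\sigma\in\mathcal D_r}\frac{\|\rho-\sigma\|_F}{\|Q(\rho-\sigma)\|_F}.$$

Only two parameters of $\Delta$ will matter:

$$k=\max_{S\in\Delta}|S|\ge1,\qquad \delta=\min\{|S\setminus T|:S\ne T\in\Delta,\ |S|=|T|=k\}.$$

An empty minimum is $\infty$, and $q^{-\infty}=0$. Put

$$r_c=dq^{-k}(1-q^{-\delta}).\tag{1}$$

The inverse square-root law does not hold for general Weyl erasures. For even $d\ge4$, erase only the cyclic shift $X_d$ and its adjoint. The invisible spectra are sampled sinusoids, so the threshold is $d/2-1$. Keep the $r$ largest and $r$ smallest of the eigenvalues $\sin(2\pi j/d)$, and put $\varepsilon=1-r/(d/2-1)$. This discards a fraction $O(\varepsilon^3)$ of the energy, so the inverse constant is at least of order $\varepsilon^{-3/2}$.

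The kernel criterion for state determination is due to Carmeli, Heinosaari, Schultz and Toigo [2], and we use the term strict-completeness as in Baldwin, Deutsch and Kalev [3]. The opposite problem, in which only marginals are known, is well studied. Yu, Shi, Chiribella and Zhao [4] prove power-law robustness there by semialgebraic methods, with constants that may depend on the state and the system size.

For diagonal matrices, with $\Delta$ consisting of all sets of size at most $k$, our minimum-rank problem is the minimum-support problem on a Hamming graph. It was solved by Valyuzhenich and Vorob'ev for $q\ge3$, and by Valyuzhenich for $q=2$ [5]. For $q=2$ the numbers $2r_c$ also appear among the Reed–Muller weights of Kasami and Tokura [6]. For general nonzero $k$-local Hermitian operators on $N$ qubits, Montanaro and Osborne proved the rank bound $2^{N-(2\log_2e)k}$ and conjectured that it could be improved; Beigi improved it by an entropy argument [7]. The elementary inequality (5) below gives the optimal bound $2^{N-k}$.

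Theorem 3 is analogous to the junta theorem of Kindler and Safra [8], with small rank in place of nearly Boolean values. Its Gaussian replacement step is a version of the invariance principle of Mossel, O'Donnell and Oleszkiewicz, which Qin and Yao extended to matrices [9]. We include a proof of the version needed and claim no novelty for that step.

## 2 Threshold and universal stability

**Theorem 1 (Universal transition).** *The constant $C_\Delta(r)$ is finite if and only if $r<r_c$. Suppose that $(q,\delta)\ne(2,\infty)$. There are $\kappa,\theta>0$, depending only on $q$ and $k$, such that for $1\le r<r_c$ and $\varepsilon=1-r/r_c$,*

$$\varepsilon^{-1/2}\le C_\Delta(r)\le(1+\kappa\varepsilon^\theta)\,\varepsilon^{-1/2}.\tag{2}$$

For example, erase every Pauli coefficient of weight $1,\dots,k$ on $N>k$ qubits, with $n=1$. Then $\delta=1$ and $r_c=2^{N-k-1}$. At any fixed fraction of this rank below one, the inverse constant is bounded independently of $N$.

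The theorem also holds for any smaller erased space containing the matrix $H_*$ of Section 6. For $q=3$, $N=2$ and $k=\delta=1$, this recovers the threshold and asymptotic law of [1].

Two structural results explain the universality. Call a Hermitian matrix *flat* if all its nonzero eigenvalues have the same modulus.

**Theorem 2 (Invisible operators of least rank).** *Every nonzero $H\in\mathcal K$ has rank at least $2r_c$. If equality holds and $(q,\delta)\ne(2,\infty)$, then $H$ is flat.*

Write an operator on the qudits as $H=\sum_SH_S$, where $H_S$ collects the Weyl terms with support exactly $S$. The sets with $H_S\ne0$ are the *supports* of $H$. The operator is *$k$-local* if they all have size at most $k$.

For a matrix of order $d$, let $\tau=\operatorname{Tr}/d$ and $\|H\|_2^2=\tau(H^\dagger H)$. If its singular values are $\sigma_1\ge\dots\ge\sigma_d$, put

$$s_u(H)=\sigma_{\lfloor ud\rfloor+1}\quad(0\le u<1),\qquad t_\alpha(H)^2=\int_\alpha^1s_u(H)^2\,du.$$

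When $\alpha d$ is an integer, $t_\alpha(H)$ is the $\|\cdot\|_2$-distance to the matrices of rank at most $\alpha d$.

**Theorem 3 (Small rank forces few sites).** *Let $0<\alpha<q^{1-k}$. There are $M,\kappa,\theta>0$, depending only on $q,k,\alpha$, such that every $k$-local $H$ with $\|H\|_2\le1$, Hermitian or not, admits a set $J$ of at most $M$ sites with*

$$\Big\|\sum_{S\not\subseteq J}H_S\Big\|_2\le\kappa\,t_\alpha(H)^\theta.$$

The range of $\alpha$ is optimal. To see this, tensor a rank-one projector on $k-1$ sites with a normalized sum of many copies of a traceless one-site operator.

Finally, let $r_s\le r_c$ be the least rank of a state that has the same data as some other state, of any rank.

**Theorem 4 (Unrestricted competitors).** *If $k=1$, then $r_s=r_c$. If $q=2$ and $\Delta$ consists of all sets of size at most $k$, then as $k\to\infty$ with $k/N\to0$,*

$$r_s\le e^{-(1-o(1))k}d,\qquad\text{whereas}\qquad r_c=2^{-k-1}d.$$

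## 3 Leading terms and singular-value tails

Write $\operatorname{rk}H$ for the rank divided by the order of the matrix. The quantities $\operatorname{rk}$, $s_u$ and $t_\alpha$ are unchanged by tensoring with an identity, so we omit $\mathbb C^n$ in Sections 3–5. The inequalities of Mirsky and Weyl give

$$|t_\alpha(H)-t_\alpha(G)|\le\|H-G\|_2,\qquad s_{u+u'}(H+G)\le s_u(H)+s_{u'}(G).\tag{3}$$

Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $q$, $k$ and fixed numerical parameters, never on $N$. The same applies to the exponent $\theta>0$, which may decrease from line to line.

A *frame* is a choice of orthonormal vectors $v_i,w_i$ at every site. Put

$$E_i=|v_i\rangle\langle w_i|,\qquad E_S=\prod_{i\in S}E_i,\qquad c_S=\langle v_S|H_S|w_S\rangle\in\mathbb C,$$

where $v_S,w_S$ are product vectors and $H_S$ is regarded as an operator on $S$. By Schur's lemma, on traceless $q\times q$ matrices the Haar average of the projection onto $\mathbb CE_i$ is

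$$\mathbb E\,\operatorname{proj}_{E_i}=(q^2-1)^{-1}\operatorname{id}.\tag{4}$$

Thus $c_S$ is not identically zero when $H_S\ne0$. It is real analytic in the frame, so a generic frame has $c_S\ne0$ for every support $S$.

The partial contraction $\langle v_S|H|w_S\rangle$ kills $H_T$ unless $T\supseteq S$, because $v_i\perp w_i$. If $S$ is maximal among the supports under inclusion, this submatrix of $H$ equals $c_SI$. Hence

$$\operatorname{rk}H\ge q^{-|S|}\quad\text{for every maximal support }S.\tag{5}$$

**Lemma 5 (Leading terms).** *Suppose every support of $H$ meets a set $T$ in at most $j$ sites, and put $H^{(j)}=\sum_{|S\cap T|=j}H_S$. Obtain $\Lambda H$ from $H^{(j)}$ by projecting each $H_S$ onto $\mathbb CE_i$ at every site $i\in S\cap T$.*

*(a) Every frame has $\|(\Lambda H)_S\|_2\le\|H_S\|_2$. Some frame has $\|\Lambda H\|_2^2\ge(q^2-1)^{-j}\|H^{(j)}\|_2^2$.*

*(b) Every frame has $\operatorname{rk}\Lambda H\le\operatorname{rk}H$. If $\|H\|_2\le1$ and $0<\alpha<\beta<1$, then $t_\beta(\Lambda H)\lesssim t_\alpha(H)^{1-\alpha/\beta}$.*

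*Proof.* Part (a) follows from (4).

For (b), let $g_i(z)$ multiply $v_i$ by $z^{-1}$ and $w_i$ by $z$, fixing their orthogonal complement. Conjugation by $g_i$ multiplies $E_i$ by $z^{-2}$, and every other matrix unit of an adapted basis by a power with exponent at least $-1$. With $g=\bigotimes_{i\in T}g_i$, the function $F(z)=z^{2j}gHg^{-1}$ is therefore a polynomial, and $F(0)=\Lambda H$.

On $|z|=1$ it has the singular values of $H$. The maximum principle for $\bigwedge^mF(z)$ gives

$$\sigma_1(\Lambda H)\cdots\sigma_m(\Lambda H)\le\sigma_1(H)\cdots\sigma_m(H)$$

for every $m$. This proves the rank inequality. Taking logarithms and interpolating linearly in $m$ gives

$$t_\beta(\Lambda H)\le s_\beta(\Lambda H)\le\exp\Big(\frac1\beta\int_0^\beta\log s_u(H)\,du\Big).$$

By Jensen's inequality on $(0,\alpha)$ and $(\alpha,\beta)$, the right side is at most

$$\alpha^{-\alpha/(2\beta)}\big(t_\alpha(H)^2/(\beta-\alpha)\big)^{(\beta-\alpha)/(2\beta)}.\qquad\square$$

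For $k$-local $H$ and $j=k$, the leading term is

$$\Lambda H=\sum_{S\subseteq T,\ |S|=k}c_SE_S.\tag{6}$$

In such an expression each $E_i$ may be multiplied by any nonzero scalar without changing the rank, since this is a similarity.

## 4 Solving the minimum-rank problem

We prove Theorem 2. Let $0\ne H\in\mathcal K$, and put

$$\alpha=2r_c/d=2q^{-k}(1-q^{-\delta}).$$

Then $\alpha\le q^{1-k}$, with equality only for $(q,\delta)=(2,\infty)$.

### 4.1 The lower bound

If some maximal support has fewer than $k$ sites, (5) gives $\operatorname{rk}H\ge\alpha$, strictly so outside the excluded case. Assume therefore that all maximal supports have size $k$.

If there is only one, $H$ acts on those $k$ sites and is traceless there. Hence $\operatorname{rk}H\ge2q^{-k}\ge\alpha$. Equality requires rank two on those sites, and a traceless Hermitian matrix of rank two is flat.

Otherwise $\delta<\infty$. Take a generic frame and let $p=\sum_{|S|=k}c_SE_S$, so that $\operatorname{rk}p\le\operatorname{rk}H$ by Lemma 5. Choose an edge of the convex hull of the indicator vectors of the maximal supports. It contains just two such vectors, those of its endpoints $S,T$.

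Choose an integer linear functional $(u_i)$ minimized exactly on this edge. Replace $E_i$ by $\zeta^{u_i}E_i$ and divide by the lowest power of $\zeta$. We obtain a polynomial family $p_\zeta$, of the same rank as $p$ for $\zeta\ne0$, with

$$p_0=c_SE_S+c_TE_T.$$

Put $O=S\cap T$, $A=S\setminus T$, $B=T\setminus S$ and $h=q^{|A|}$. Then $p_0=E_O(c_SE_A+c_TE_B)$. On the $h^2$-dimensional space of $A\cup B$, the range of the second factor is spanned by

$$v_A\otimes v_B,\qquad c_S\,v_A\otimes w_B+c_T\,w_A\otimes v_B,\qquad v_A\otimes e,\qquad e'\otimes v_B,$$

where $e\perp v_B,w_B$ and $e'\perp v_A,w_A$. Its dimension is $2(h-1)$. Consequently

$$\operatorname{rk}H\ge\operatorname{rk}p_0=2q^{-k}(1-1/h)\ge\alpha.\tag{7}$$

It remains to prove flatness when equality holds throughout (7).

### 4.2 Equality when $q^\delta\ge3$

We first show that $S,T$ are the only maximal supports. Otherwise $p_\zeta=p_0+\zeta^mp'+O(\zeta^{m+1})$ with $m\ge1$ and $p'\ne0$. Let $c_UE_U$ be a nonzero term of $p'$.

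Choose a product basis vector $\xi$ equal to $w_U$ on $U$, as follows. If $q\ge3$, use a third basis vector at each site outside $U$. If $q=2$, then $\delta\ge2$, so we can pick a pair of sites in $S\setminus U$ and a pair in $T\setminus U$. A graph with two edges is bipartite, so we can assign $v_i$ or $w_i$ outside $U$ in such a way that each pair receives both letters.

In either case,

$$p_0\xi=0,\qquad p_0^\dagger E_U\xi=0,\qquad\langle E_U\xi|p'|\xi\rangle=c_U\ne0.$$

Border a largest nonsingular submatrix of $p_0$ by the row $E_U\xi$ and the column $\xi$. The corresponding minor of $p_\zeta$ has a nonzero coefficient of $\zeta^m$. Thus $\operatorname{rk}p>\operatorname{rk}p_0$, a contradiction.

Every support is therefore contained in $S$ or $T$. Regard $H$ as an operator on $O\cup A\cup B$, where its rank is $2(h-1)$. For vectors $x,y$ on $O$, the block $H(y,x)=\langle y|H|x\rangle$ has the form $F\otimes I+I\otimes G$.

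For a generic unit vector $x$, both summands of the Hermitian block $H(x,x)$ are nonscalar, because $H_S,H_T\ne0$. Let $m_\lambda,m'_\lambda$ be their eigenvalue multiplicities. The nullity of the block is

$$\sum_\lambda m_\lambda m'_{-\lambda}\le\Big(\sum_\lambda m_\lambda^2\Big)^{1/2}\Big(\sum_\lambda m_\lambda'^{\,2}\Big)^{1/2}\le(h-1)^2+1.$$

Its rank is at most $2(h-1)$, so both inequalities are equalities. This forces

$$H(x,x)=\lambda W,\qquad W=|a\rangle\langle a|\otimes I-I\otimes|b\rangle\langle b|,$$

for some unit vectors $a,b$ and $\lambda\ne0$.

This block has the full rank of $H$. Hence every $H(y,x)$ kills $\ker W$, and

$$H(y,y')=H(y,x)\,H(x,x)^+\,H(x,y'),\tag{8}$$

where $+$ denotes the pseudoinverse.

An operator $F\otimes I+I\otimes G$ kills a nonzero product vector only if the two factors are eigenvectors with opposite eigenvalues. Apply this to $a\otimes b$, and to all $a'\otimes b'$ with $a'\perp a$ and $b'\perp b$. It follows that $H(y,x)$ is a multiple of $W$, say $\langle y|\psi\rangle W$. By (8), $H=\lambda^{-1}|\psi\rangle\langle\psi|\otimes W$, which is flat.

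### 4.3 Equality when $q=2$ and $\delta=1$

Here there are more extremizers, such as $(Z_1+Z_2)(Z_3+Z_4)$ with $Z_i$ the Pauli matrix at site $i$. We show that every extremizer factors into pieces of rank two.

The rank of $H$ is $2^m$, where $m=N-k\ge1$. Fix a support $S$ of size $k$, and label the other sites $1,\dots,m$. Write $H=VDV^\dagger$, with $D$ invertible of order $2^m$. For $z\in\mathbb C^S$ put

$$\langle z|=\bigotimes_{i\in S}(1,z_i),\qquad|z^\perp\rangle=\bigotimes_{i\in S}(-z_i,1)^{\mathsf T},$$

$$F(z)=\langle z|V,\qquad G(z)=DV^\dagger|z^\perp\rangle.$$

The matrices $F,G$ are square, and their entries are affine in each variable. As in the proof of (5), $F(z)G(z)=c(z)I$ for a nonzero polynomial $c$.

The contraction $(\partial_iF)G$ kills every $H_U$ except those with $U\supseteq S\setminus\{i\}$. Such a support has at most one site outside $S$. Wherever $c\ne0$, it follows that

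$$(\partial_iF)F^{-1}=(\partial_iF)G/c$$

is a sum of one-site operators on the $m$ qubits.

A linear differential equation with such a generator has a tensor product as its fundamental solution. The set $\{c\ne0\}$ is path connected. Fixing $z_0$ in it, we conclude that $F(z)F(z_0)^{-1}$ is a tensor product of $2\times2$ matrices at each of its points.

All $2\times2$ minors of the flattenings of this polynomial tensor therefore vanish identically. By Gauss's lemma,

$$F(z)F(z_0)^{-1}=g_1(z)\otimes\cdots\otimes g_m(z)$$

with polynomial matrices $g_j$. Degrees add, so each variable occurs in at most one $g_j$, and occurs there affinely. We obtain a partition $S=S_1\cup\dots\cup S_m$, allowing empty parts, and maps $V_j$ from $\mathbb C^2$ to the qubits $S_j\cup\{j\}$, such that $V=(\bigotimes_jV_j)F(z_0)$.

Thus $H=(\bigotimes_jV_j)D'(\bigotimes_jV_j)^\dagger$ for some $D'$. Contracting at $z_0$ shows that $D'$, multiplied on each side by a tensor product of $2\times2$ matrices, equals $c(z_0)I$. So $D'$ is a tensor product too. Hence $H=\bigotimes_jH_j$, where $H_j$ has rank two on $|S_j|+1$ qubits. Adjusting phases makes each $H_j$ Hermitian.

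By (5), $H_j$ has a support of size at least $|S_j|$. Largest support sizes add under tensor products, and $\sum_j|S_j|=k$. Therefore no $H_j$ has a term supported on all its sites.

Write $H_j=\lambda_1|\psi_1\rangle\langle\psi_1|+\lambda_2|\psi_2\rangle\langle\psi_2|$ spectrally. Contracting on all its sites gives

$$\lambda_1f_1\tilde f_1+\lambda_2f_2\tilde f_2=0,\qquad f_a=\langle z|\psi_a\rangle,\quad\tilde f_a=\langle\psi_a|z^\perp\rangle.$$

Each of these four polynomials is affine in each variable and has a coefficient vector of Euclidean norm one. The irreducible factors of such a polynomial involve disjoint variables, so their coefficient norms multiply. Each polynomial is thus a phase times a product of irreducible polynomials of norm one. Unique factorization gives $|\lambda_1|=|\lambda_2|$.

Every $H_j$ is flat, and hence so is $H$. This completes the proof of Theorem 2. $\square$

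## 5 Reduction to boundedly many sites

### 5.1 Operators without a large top term

Choose a $\tau$-orthonormal Hermitian basis $I,B_1,\dots,B_{q^2-1}$ at each site. A $k$-local operator is a polynomial in the $B_{i,a}$, with at most one variable from each site in each monomial. A *hybrid* is obtained by replacing the variables at some sites by independent standard real Gaussians. For hybrids, $\tau$ includes expectation.

**Lemma 6 (Moments).** *For each even $\ell$, a $k$-local operator or hybrid $Y$ satisfies $\tau|Y|^\ell\lesssim(\tau|Y|^2)^{\ell/2}$.*

*Proof.* Expand $\tau(Y^\dagger Y)^{\ell/2}$ into products of $\ell$ monomials. The trace of a product vanishes if some site occurs exactly once. Otherwise it is bounded in terms of $q,k,\ell$.

Let $y_S$ be the sum of the absolute values of the coefficients with support $S$. Let the $\xi_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero, and all their higher moments are at least one. Comparing terms gives

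$$\tau|Y|^\ell\lesssim\mathbb Ef^\ell,\qquad f=\sum_Sy_S\prod_{i\in S}\xi_i.$$

Classical hypercontractivity for polynomials of degree at most $k$ [10, Theorem 10.21] gives $\mathbb Ef^\ell\lesssim(\mathbb Ef^2)^{\ell/2}$. Finally, $\mathbb Ef^2\le(2q^2)^k\tau|Y|^2$. $\square$

**Lemma 7.** *For $0<\beta<q^{1-k}$, every $k$-local $G$ satisfies*

$$\|G\|_2\lesssim t_\beta(G)+\max_{|S|=k}\|G_S\|_2.\tag{9}$$

*Proof.* We use induction on $k\ge1$. If (9) fails, there is a sequence with $\|G\|_2=1$ along which both terms on the right tend to zero. Put $\iota_i=\sum_{S\ni i}\|G_S\|_2^2$, so that $\sum_i\iota_i\le k$.

Suppose first that $\max_i\iota_i$ stays bounded below along a subsequence. This is impossible for $k=1$. At a maximizing site, Lemma 5(a) gives a frame for which the $(k-1)$-local operator $G'=\langle v_i|G|w_i\rangle$ has norm bounded below. Its terms of size $k-1$ tend to zero. Since it is a submatrix of $G$, we also have $t_{q\beta}(G')^2\le q\,t_\beta(G)^2\to0$. This contradicts the induction hypothesis.

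We may thus assume $\max_i\iota_i\to0$. Fix $0<\eta<1$, and put

$$\varphi(x)=\frac{\eta^2}{x^2+\eta^2}=\eta\operatorname{Im}(x-\mathrm i\eta)^{-1},\qquad X=\begin{pmatrix}0&G\\G^\dagger&0\end{pmatrix}.$$

Replace the sites by Gaussians one at a time. At site $i$, write the current hybrid as $X_0+Y$, where $Y$ collects the monomials involving $i$. With $R=(X_0-\mathrm i\eta)^{-1}$,

$$(X_0+Y-\mathrm i\eta)^{-1}=R-RYR+RYRYR-(RY)^3(X_0+Y-\mathrm i\eta)^{-1}.$$

The first three terms have the same trace before and after replacement, because the $B_a$ and the Gaussians have the same first and second moments. By Hölder's inequality and Lemma 6, the last term has trace of modulus at most $\eta^{-4}\tau|Y|^3\lesssim\eta^{-4}\iota_i^{3/2}$.

Summing over sites gives

$$\tau\varphi(X)=\mathbb E\varphi(|g|)+O\big(\eta^{-3}\max_i\iota_i^{1/2}\big),$$

where $g$ is a complex Gaussian polynomial of degree at most $k$ with $\mathbb E|g|^2=1$.

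The Carbery–Wright inequality [11] states that a nonzero real Gaussian polynomial $f$ of degree at most $k$ satisfies $\Pr\{|f|\le u(\mathbb Ef^2)^{1/2}\}\lesssim u^{1/k}$. Applying it to the real or imaginary part of $g$ gives

$$\mathbb E\varphi(|g|)\le\Pr\{|g|\le\sqrt\eta\}+\eta\lesssim\eta^{1/(2k)}.$$

On the other hand, $\varphi(x)\ge1-x^2/\eta^2$, so

$$\tau\varphi(X)\ge\int_\beta^1\varphi(s_u(G))\,du\ge1-\beta-\eta^{-2}t_\beta(G)^2.$$

In the limit, $1-\beta\lesssim\eta^{1/(2k)}$. This is false for small $\eta$. $\square$

### 5.2 Counting the large terms

A *sunflower* is a family of distinct sets in which each site belongs to none, one or all of the members. By Erdős and Rado [12], any family of more than $k!(L-1)^k$ sets of size $k$ contains a sunflower with $L$ members.

We also use the Łojasiewicz inequality [13, Corollary 2.6.7]. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f=0$ implies $g=0$, then $|g|\le K|f|^\theta$ for some $K,\theta>0$.

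*Proof of Theorem 3.* Put $\beta=(\alpha+q^{1-k})/2$ and $t=t_\alpha(H)\le1$. Let $K_0$ be the constant in (9), and fix an integer $L>\max(1,2K_0^2)$.

*Sunflowers force large rank.* Suppose $p=\sum_{|S|=k}c_SE_S$ has nonzero coefficients on a sunflower $S_1,\dots,S_L$. We claim that $t_\beta(p)>0$.

Let $x$ be the average of the indicator vectors $\mathbf 1_{S_j}$. The function

$$\Phi(u)=\log\sum_S|c_S|^2e^{u\cdot(\mathbf 1_S-x)}$$

is bounded below, since at least one of the $L$ sunflower exponents is nonnegative. It therefore has points of arbitrarily small gradient.

Rescale $E_i$ by $e^{u_i/2}$, and let $\pi_S$ be the resulting share of the $S$-term in the squared norm. Then $\nabla\Phi=\sum_S\pi_S\mathbf 1_S-x$. Every set of size $k$ contains a site outside $\bigcap_jS_j$, and $x_i\le1/L$ at such a site. Some rescaling thus has $\pi_S\le2/L$ for all $S$.

For this rescaled operator, normalized, (9) reads $1\le K_0(t_\beta+\sqrt{2/L})$. Its relative rank therefore exceeds $\beta$. Rescaling preserves rank, which proves the claim.

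*Few top terms are large.* Take any sunflower $S_1,\dots,S_L$ of $k$-sets, and let $T$ be its union, so $|T|\le kL$. Consider the two quantities

$$f=\max_{\text{frames}}t_\beta\Big(\sum_{S\subseteq T,\ |S|=k}c_SE_S\Big),\qquad g=\min_j\|H_{S_j}\|_2.$$

They are continuous semialgebraic functions of $\sum_{S\subseteq T,\,|S|=k}H_S$, which lies in a unit ball of bounded dimension. By the claim and a generic choice of frame, $f=0$ implies $g=0$.

Up to relabelling there are finitely many sunflower shapes, so $g\lesssim f^\theta$ uniformly. Lemma 5(b) and (6) now give $g\le K_1t^{\theta_1}$, with constants depending only on $q,k,\alpha$.

The $k$-sets with $\|H_S\|_2>K_1t^{\theta_1}$ therefore contain no sunflower with $L$ members. Let $J$ be their union. Then $|J|\le k\cdot k!(L-1)^k$, and

$$\|H_S\|_2\lesssim t^\theta\quad\text{whenever }|S|=k,\ S\not\subseteq J.\tag{10}$$

*The whole remainder is small.* Let $H^{(j)}$ collect the terms with exactly $j$ sites outside $J$. We prove $\|H^{(j)}\|_2\lesssim t^\theta$ for $j=k,\dots,1$ in turn.

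Suppose this is known above $j$. By (3), $H'=\sum_{i\le j}H^{(i)}$ has $t_\alpha(H')\lesssim t^\theta$. Apply Lemma 5 to $H'$, with $T$ the complement of $J$ and a frame as in part (a). The $k$-local operator $\Lambda H'$ has $t_\beta(\Lambda H')\lesssim t^\theta$. None of its supports lies in $J$, so (10) bounds each of its terms of size $k$. Lemma 7 gives

$$\|H^{(j)}\|_2\lesssim\|\Lambda H'\|_2\lesssim t^\theta.$$

Summing over $j\ge1$ finishes the proof. $\square$

## 6 Nearly extremal states and the singular boundary

*Proof of Theorem 1.* Let $\Pi_S$ be the projector that fixes every site of $S$ in the state $|0\rangle$. If $\delta<\infty$, take $S,T$ attaining $\delta$ and put $H_*=\Pi_S-\Pi_T$. If $\delta=\infty$, let $H_*$ be a difference of two orthogonal rank-one projectors on the largest set, tensored with the identity.

In both cases $H_*\in\mathcal K$. Its nonzero eigenvalues are $\pm1$, each with multiplicity $r_c$. Its normalized positive and negative parts have the same data, so $C_\Delta(r)=\infty$ for $r\ge r_c$. For $r<r_c$, Theorem 2 and compactness of the unit-norm Hermitian matrices of rank at most $2r$ give $C_\Delta(r)<\infty$.

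For the lower bound, choose rank-$r$ projectors $R_\pm$ in the two eigenspaces, and put $D=R_+-R_-$. Then

$$\frac{\|PD\|_F^2}{\|D\|_F^2}\ge\frac{(\operatorname{Tr}H_*D)^2}{\|H_*\|_F^2\|D\|_F^2}=\frac r{r_c}.$$

The states $R_\pm/r$ therefore give $C_\Delta(r)\ge\varepsilon^{-1/2}$.

For the upper bound assume $(q,\delta)\ne(2,\infty)$, so that $\alpha=2r_c/d<q^{1-k}$. Let $D$ be a difference of states in $\mathcal D_r$. We may assume $PD\ne0$. The ratio $\|QD\|_F/\|D\|_F$ is the sine of the angle between $D$ and $PD$. It is thus the distance from $H=PD/\|PD\|_2$ to the line through $D$, whose elements have rank at most $2r$. Hence

$$\frac{\|QD\|_F}{\|D\|_F}\ge t_{(1-\varepsilon)\alpha}(H).\tag{11}$$

We claim that every unit $H\in\mathcal K$ satisfies

$$t_{(1-\varepsilon)\alpha}(H)^2\ge\varepsilon\,(1-O(\varepsilon^\theta))\tag{12}$$

for all real $0<\varepsilon\le\varepsilon_0(q,k)$. We may suppose that the left side is at most $\varepsilon$, so that $t_\alpha(H)\le\sqrt\varepsilon$.

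Theorem 3 gives a set $J$ of bounded size for which $H'=\sum_{S\subseteq J}H_S\in\mathcal K$ satisfies $\|H-H'\|_2\lesssim\varepsilon^\theta$. By (3), also $t_\alpha(H')\lesssim\varepsilon^\theta$.

On the unit ball of the elements of $\mathcal K$ acting on $J$, apply the Łojasiewicz inequality to $t_\alpha$ and the distance from its zero set. Given $q$ and $k$, there are only finitely many possibilities for $\alpha$ and, up to relabelling, for the restriction of $\Delta$ to $J$. With uniform constants, we obtain $H_0\in\mathcal K$ such that

$$\operatorname{rk}H_0\le\alpha,\qquad\|H-H_0\|_2\lesssim\varepsilon^\theta.$$

Fix this value of $\theta$, taking $\theta\le1$. For small $\varepsilon$ the matrix $H_0$ is nonzero. By Theorem 2 it is flat, of relative rank exactly $\alpha$. Thus

$$s_u(H_0)=\alpha^{-1/2}\|H_0\|_2\ge\alpha^{-1/2}-O(\varepsilon^\theta)\qquad(u<\alpha).$$

A Frobenius error of size $\varepsilon^\theta$ could by itself destroy (12). Locality prevents this. The difference $H-H_0$ is $k$-local, so Lemma 6 with a fixed even $\ell\ge4/\theta$ gives

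$$s_{\varepsilon^2}(H-H_0)\le\varepsilon^{-2/\ell}\big(\tau|H-H_0|^\ell\big)^{1/\ell}\lesssim\varepsilon^{\theta/2}.$$

By (3), $s_u(H)\ge\alpha^{-1/2}-O(\varepsilon^{\theta/2})$ for $u<\alpha-\varepsilon^2$. Integrate the square from $(1-\varepsilon)\alpha$ to $\alpha-\varepsilon^2$, an interval of length $\varepsilon\alpha-\varepsilon^2$. This proves (12), with $\theta/2$ in place of $\theta$.

Equations (11) and (12) give the upper bound in (2) for $\varepsilon\le\varepsilon_0$, where we choose $\varepsilon_0$ so that the error term in (12) is at most $1/2$. For larger $\varepsilon$, monotonicity gives $t_{(1-\varepsilon)\alpha}(H)^2\ge\varepsilon_0/2$. Enlarging $\kappa$ covers this range. $\square$

## 7 Strict-completeness

*Proof of Theorem 4.* Let $n_+(H)$ be the number of positive eigenvalues. A difference $\rho-\sigma$ of states has $n_+\le\operatorname{rank}\rho$. Conversely, the normalized positive and negative parts of a nonzero $H\in\mathcal K$ have the same data. Hence, as in [2],

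$$r_s=\min_{0\ne H\in\mathcal K}n_+(H).$$

Let $k=1$. The case $\delta=\infty$ is immediate, so take $\delta=1$. Diagonalizing each site, the eigenvalues of a nonzero $H\in\mathcal K$ are $\sum_if_i(x_i)$, where the $f_i$ have mean zero and, say, $f_1\ne0$.

Choose independent uniform permutations $\pi_i$ of $\{1,\dots,q\}$. The $q$ numbers $\sum_if_i(\pi_i(j))$ are each distributed as a uniformly chosen eigenvalue, and they sum to zero. The list of values of $f_1$ has at least $q$ distinct rearrangements. Conditioning on the other permutations, the $q$ numbers therefore all vanish with probability at most $1/q$. Otherwise one of them is positive. This gives $q\,n_+(H)/d\ge1-1/q$, that is, $n_+(H)\ge r_c$.

For the second assertion we use the polynomial behind Tietäväinen's covering-radius bound [14]. Put $Y=N^{-1/2}\sum_iZ_i$ and $m=\lfloor(k+1)/2\rfloor$. The monic orthogonal polynomials for the spectral distribution of $Y$ are rescaled Krawtchouk polynomials, with

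$$y\,p_j(y)=p_{j+1}(y)+\frac{j(N-j+1)}N\,p_{j-1}(y).$$

The largest zero $y_0$ of $p_m$ is the largest eigenvalue of the associated $m\times m$ Jacobi matrix. Testing against a vector constant on its last $l=\lceil\sqrt m\rceil$ coordinates gives

$$y_0\ge2(1-1/l)\sqrt{(m-l)(1-m/N)}=(2-o(1))\sqrt m.$$

Let $H$ be the polynomial $p_m(y)^2/(y-y_0)$ evaluated at $Y$. It is nonzero, and it is $k$-local because its degree is $2m-1$. It is traceless because $p_m$ is orthogonal to polynomials of lower degree. Finally, it is positive only where $Y>y_0$. Hoeffding's inequality gives

$$n_+(H)\le e^{-y_0^2/2}d\le e^{-(1-o(1))k}d.\qquad\square$$

For these qubit erasures, most ranks below $r_c$ are stably identifiable under a rank constraint, although positivity alone does not ensure uniqueness there. The agreement of the two thresholds in [1], on which its convex estimator rests, therefore does not extend to all erased marginals.

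## 8 Scope, checks and remaining questions

The results concern equal local dimensions and the Frobenius norm of the retained coefficients. They give no sampling or running-time bound. The constants $\kappa,\theta$ come from compactness and the Łojasiewicz inequality, and we do not estimate them.

No step relies on computation. As a consistency check, the exact formula of [1] gives $\varepsilon C^2=3/2$ at $\varepsilon=1/2$ and $\varepsilon C^2=1+O(\varepsilon)$ near the threshold, in agreement with (2). We do not obtain a comparable closed formula at every rank.

For $(q,\delta)=(2,\infty)$ we prove the threshold and the lower bound in (2), but not the upper bound. In that case $2r_c/d$ is exactly the endpoint excluded from Theorem 3. We also leave open the best error term in (2), the value of $r_s$ for $k\ge2$, and whether $r_s<r_c$ can occur when $q\ge3$.
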